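\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{pro}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{que}[thm]{Question}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cp}{\mathbb{C}^{+}}
\newcommand{\PP}{\mathcal{P}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\tr}{tr}
\begin{document}

\title{\bf Sharp Markov and one-standard-deviation inequalities for freely infinitely divisible distributions and large Wishart matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Sun, Hu and Sun studied the infima of $P\{X\le\kappa E[X]\}$ and $P\{|X-E[X]|\le\sqrt{\Var(X)}\}$ over Gamma random variables. They asked whether the normal distribution minimizes the second probability among infinitely divisible distributions, which is now known to be false. We show that the corresponding statement in free probability is true. Every freely infinitely divisible distribution with finite variance has mass at least $\frac13+\frac{\sqrt3}{2\pi}\approx0.6090$ within one standard deviation of its mean, with equality only for semicircle distributions. For each $\kappa>0$, we also find the infimum of the first probability over free regular distributions with finite positive mean. As the dimension tends to infinity, the same constants are optimal for a randomly chosen eigenvalue of a weighted sum of independent isotropic Wishart matrices (for the first probability, with nonnegative weights and $\kappa>1$). Finally, we prove Tomaszewski's inequality for freely independent signs, again with the sharp constant $\frac12$.
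\end{abstract}

\section{Introduction}

The Wishart distribution is the matrix version of the Gamma distribution. Any question about the position of a Gamma random variable relative to its mean can therefore be asked about the eigenvalues of a Wishart matrix. In large dimension such questions belong to free probability, where the Marchenko--Pastur and semicircle distributions take the places of the Gamma and normal distributions. Our starting point is the following theorem and question of Sun, Hu and Sun \cite{SHS}, in which $Z$ is a standard normal random variable.

\medskip
\noindent{\bf Theorem A} (Sun--Hu--Sun)\ \ Every Gamma random variable $X$ satisfies $P\{X\le E[X]\}>\frac12$ and
\begin{equation}\label{classical}
P\{|X-E[X]|\le\sqrt{\Var(X)}\}\ge P\{|Z|\le1\}\approx0.6827,
\end{equation}
and neither constant can be improved.

\medskip
\noindent{\bf Question B} (Sun--Hu--Sun)\ \ Is infinite divisibility enough for (\ref{classical})?

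\medskip
\noindent The same authors \cite{SHS2} verified (\ref{classical}) for several other families, and noted that it fails for the Poisson distribution with mean $3$. Zhang, Hu and Sun \cite{ZHS} proved that the infimum of its left side over infinitely divisible distributions is positive but less than $0.466$. Theorem A was itself prompted in part by Tomaszewski's conjecture, which Keller and Klein \cite{KK} proved.

\medskip
\noindent{\bf Theorem C} (Keller--Klein)\ \ A weighted sum of independent symmetric signs with variance $1$ lies in $[-1,1]$ with probability at least $\frac12$.

\medskip
We ask what becomes of these statements for matrices. Let $v_1,\dots,v_n$ be independent centered Gaussian vectors in $\R^N$ with covariance $I/N$. For $t\in\R^n\setminus\{0\}$, define
\[
W:=\sum_{\ell=1}^n t_\ell v_\ell v_\ell^{T},
\]
and let $\xi_{N,t}$ be one of the $N$ eigenvalues of $W$, chosen uniformly at random. For $N=1$ and equal positive weights, $\xi_{N,t}$ is a Gamma random variable. How small can the two probabilities in Theorem A be for $\xi_{N,t}$, when $N$ is large and the weights are arbitrary?

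After normalization, the limits of $\xi_{N,t}$ are \emph{freely infinitely divisible}, that is, infinitely divisible for the free additive convolution $\boxplus$. We solve the problem for this whole class. Such a distribution $\mu$ is called \emph{free regular} if $\mu^{\boxplus r}$ is supported on $[0,\infty)$ for all $r>0$. Free regular distributions are the counterparts of the nonnegative infinitely divisible ones \cite{AHS}. We apply both terms to a real random variable whenever they apply to its distribution. Let $S$ have the semicircle density $\frac1{2\pi}\sqrt{4-x^2}$ on $[-2,2]$. For $\alpha>0$, let $Y_\alpha$ have the Marchenko--Pastur distribution
\[
(1-\alpha)_+\,\delta_0+\frac{\sqrt{(4\alpha-(x-1-\alpha)^2)_+}}{2\pi x}\,dx .
\]
It is free regular, and its mean and variance both equal $\alpha$.

The first part of the paper gives a sharp Markov inequality. For $\kappa>1$, let $\varphi_\kappa$ be the solution in $(0,\pi)$ of $\varphi=\sqrt\kappa\sin\varphi$, and define
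\[
h(\kappa):=\frac12+\frac1\pi\arctan\frac{\sqrt\kappa-\cos\varphi_\kappa}{\sin\varphi_\kappa},\qquad
\alpha_\kappa:=\frac1{1+\kappa-2\sqrt\kappa\cos\varphi_\kappa}.
\]
Set $h(1):=\frac12$, and $h(\kappa):=0$ for $0<\kappa<1$.

\begin{thm}\label{T1}
Let $X$ range over the free regular random variables with $0<E[X]<\infty$. Then $P\{X\le E[X]\}>\frac12$, and
\[
\inf_X P\{X\le\kappa E[X]\}=h(\kappa),\qquad\kappa>0 .
\]
For $\kappa>1$, the infimum is attained if and only if $X$ is distributed as a positive multiple of $Y_{\alpha_\kappa}$.
\end{thm}

The second part contains our main result: the free version of Question B has a positive answer, and it holds for each tail separately.

\begin{thm}\label{T2}
Let $X$ be freely infinitely divisible with $0<\Var(X)<\infty$. Then, for either choice of sign,
\begin{equation}\label{one}
P\{\pm(X-E[X])\ge\sqrt{\Var(X)}\}\le P\{S\ge1\}=\frac13-\frac{\sqrt3}{4\pi}\approx0.1955 .
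\end{equation}
Consequently,
\begin{equation}\label{two}
P\{|X-E[X]|<\sqrt{\Var(X)}\}\ge P\{|S|\le1\}=\frac13+\frac{\sqrt3}{2\pi}\approx0.6090 .
\end{equation}
Each of these inequalities is strict unless $(X-E[X])/\sqrt{\Var(X)}$ is distributed as $S$.
\end{thm}

Together, the two theorems answer the question about matrices. No relation between $n$ and $N$ is assumed, and the weights need not be bounded.

\begin{thm}\label{T3}
We have
\[
\lim_{N\to\infty}\ \inf_{n\ge1,\ t\in\R^n\setminus\{0\}}P\Big\{|\xi_{N,t}-E[\xi_{N,t}]|\le\sqrt{\Var(\xi_{N,t})}\Big\}=\frac13+\frac{\sqrt3}{2\pi},
\]
and, for every $\kappa>1$,
\[
\lim_{N\to\infty}\ \inf_{n\ge1,\ t\in[0,\infty)^n\setminus\{0\}}P\{\xi_{N,t}\le\kappa E[\xi_{N,t}]\}=h(\kappa).
\]
\end{thm}

Sums of freely independent signs need not be freely infinitely divisible, and they require a separate argument. For them we obtain the same constant as in Theorem C.

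\begin{thm}\label{T4}
Let $a_1,\dots,a_n$ be nonzero real numbers with $\sum_\ell a_\ell^2=1$, and let the distribution of $X$ be the free convolution of the measures $\frac12(\delta_{-a_\ell}+\delta_{a_\ell})$, $1\le\ell\le n$. Then $P\{|X|\le1\}\ge\frac12$. Equality holds whenever $n=2$.
\end{thm}

We know of no earlier sharp bounds for these probabilities in the free setting. The free Berry--Esseen theorems \cite{CG,Ne} compare a sum with $S$ up to an error that is small only for small summands. Sharp free inequalities such as the isoperimetric one in \cite{Sh} concern other functionals. Chebyshev inequalities under shape constraints, such as \cite{GZ}, do not apply, because our distributions may have an atom and a disconnected support. Without the divisibility assumption, the best constants in (\ref{one}) and (\ref{two}) are $\frac12$ and $0$.

The proofs of Theorems \ref{T1} and \ref{T2} rest on a reduction to a one-parameter family. We write a tail probability as the imaginary part of a logarithmic potential and vary the free L\'evy measure. The first variation has exactly one maximum point, so an extremal distribution has only one jump size. Locating extremal weights by a first variation is an idea from the work of Bock et al.\ \cite{BDHP} and Sz\'ekely and Bakirov \cite{SB} on classical Gamma convolutions. Formulas for the logarithmic potential of a free convolution are also known; see Belius et al.\ \cite{BCG} for real arguments outside the support. We derive the complex versions that we need.

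Section 2 states the reduction. Sections 3, 4 and 5 prove Theorems \ref{T1}, \ref{T2} and \ref{T4}. Section 6 proves the reduction and Theorem \ref{T3}.

One standard deviation is special. By Proposition \ref{other}, it is the only positive threshold at which the semicircle distribution has the largest tail. The two-sided inequality
\begin{equation}\label{general}
P\{|X-E[X]|\le\kappa\sqrt{\Var(X)}\}\ge P\{|S|\le\kappa\}
\end{equation}
can also fail when $\kappa\ne1$. For $\kappa=0.5$ and $X=Y_{0.3}$, the left side is at most $0.3$ and the right side exceeds $0.31$. For $\kappa=2$ and $X=Y_1$, the left side is less than $1$ and the right side equals $1$. We leave the following question open.

\begin{que}
For which $\kappa$ is (\ref{general}) true for all freely infinitely divisible $X$ with finite variance?
\end{que}

\section{Reduction to the Marchenko--Pastur distribution}

Let $\Cp$ be the open upper half-plane. For a probability measure $\mu$ on $\R$, set $G_\mu(z):=\int(z-x)^{-1}\mu(dx)$ and $F_\mu:=1/G_\mu$. Then $F_\mu$ maps $\Cp$ into $\Cp$. We always write $w=u+iy$, and use the principal logarithm and argument.

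We treat the two problems together, with an index $j\in\{1,2\}$. Let $K_1:=[0,\infty]$, and let $K_2:=\R\cup\{\infty\}$ be the one-point compactification of $\R$. The set $\PP_j$ of probability measures on $K_j$ is weakly compact. For $w\in\Cp$ and $\nu\in\PP_j$, define
\[
e_1(w,s):=\frac w{w-s},\qquad e_2(w,s):=\frac1{w-s},\qquad H_\nu(w):=w+\int e_j(w,s)\,\nu(ds),
\]
with $e_j(w,\infty):=0$. Note that $\im e_j\le0$. By the free L\'evy--Khintchine formula \cite{BV93}, there is a freely infinitely divisible distribution $\mu_\nu$ such that $F_\nu:=F_{\mu_\nu}$ satisfies
\begin{equation}\label{LK}
H_\nu(F_\nu(z))=z,\qquad z\in\Cp .
\end{equation}
We use two known descriptions of these distributions.
\begin{itemize}
\item If $j=1$, then $\mu_\nu$ is free regular with mean $\nu([0,\infty))$, and every free regular distribution with mean $1$ has this form. This is \cite[Section 4]{AHS} with $\nu=d\,\delta_0+s\,\Pi(ds)$ on $[0,\infty)$, where $d$ is the drift and $\Pi$ is the L\'evy measure. The mean is the limit of $z-F_\nu(z)$ as $z\to-\infty$.
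\item If $j=2$, then $\mu_\nu$ has mean $0$ and variance $\nu(\R)$, and every freely infinitely divisible distribution with mean $0$ and variance at most $1$ has this form \cite{Ma}.
\end{itemize}

Define
\[
\Lambda_1(w,s):=\frac{\log(w-s)-\log w}{s},\qquad
\Lambda_2(w,s):=\frac{\log(w-s)-\log w+s/w}{s^2},
\]
extended continuously to $s=0$ and by $0$ to $s=\infty$, and
\[
\Psi_\nu(z,w):=\log w+\frac zw-1+\int\Lambda_j(w,s)\,\nu(ds).
\]
Since $\partial_w\Lambda_j=e_j/w^2$, we have
\begin{equation}\label{stat}
\partial_w\Psi_\nu(z,w)=\frac{H_\nu(w)-z}{w^2}.
\end{equation}
Set $k_w(s):=\im\Lambda_j(w,s)$ and $\chi(s):=\arg(w-s)-\arg w$. Then $\chi'(s)=y/|w-s|^2$, and
\begin{equation}\label{kernel}
k_w(s)=\frac{\chi(s)}s\quad(j=1),\qquad k_w(s)=\frac{\chi(s)-s\chi'(0)}{s^2}\quad(j=2).
\end{equation}
We call $x\in\R$ a \emph{bulk point} of $\mu_\nu$ if $H_\nu(w)=x$ for some $w\in\Cp$.

\begin{lem}\label{L1}
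Let $\nu\in\PP_j$.

\noindent{\rm(i)} For $z\in\Cp$, the only solution of $H_\nu(w)=z$ in $\Cp$ is $F_\nu(z)$. The map $\nu\mapsto\mu_\nu$ is weakly continuous.

\noindent{\rm(ii)} For $z\in\Cp$,
\[
A_\nu(z):=\int\arg(z-x)\,\mu_\nu(dx)=\im\Psi_\nu(z,F_\nu(z)).
\]

\noindent{\rm(iii)} If $H_\nu(w)=x\in\R$ with $w\in\Cp$, then $H_\nu'(w)\ne0$, $\mu_\nu(\{x\})=0$, and
\[
\pi\mu_\nu([x,\infty))=\im\Psi_\nu(x,w).
\]
\end{lem}

\begin{pro}\label{P1}
Fix $j\in\{1,2\}$ and $x\in\R$.

\noindent{\rm(i)} There is $s\in K_j$ such that $\mu_\nu([x,\infty))\le\mu_{\delta_s}([x,\infty))$ for all $\nu\in\PP_j$.

\noindent{\rm(ii)} If $\nu$ maximizes $\mu_\nu((x,\infty))$ over $\PP_j$ and $x$ is a bulk point of $\mu_\nu$, then $\nu$ is a point mass.
\end{pro}

Both statements are proved in Section 6. Suppose that $H_{\delta_s}(w)=x\in\R$ with $w\in\Cp$. By Lemma \ref{L1}(iii), $w$ depends smoothly on $s$, and (\ref{stat}) gives
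\begin{equation}\label{envelope}
\pi\frac d{ds}\mu_{\delta_s}([x,\infty))=k_w'(s),
\end{equation}
where $w$ is held fixed in the derivative on the right.

\section{The minimum value problem for free regular distributions}

In this section $j=1$. By scaling we may assume that $E[X]=1$, so $X$ has distribution $\mu_\nu$ with $\nu([0,\infty))=1$. For $0<s<\infty$, the measure $\mu_{\delta_s}$ is the distribution of $sY_{1/s}$. Its continuous part has mass $\min\{1,1/s\}$ and support $[(1-\sqrt s)^2,(1+\sqrt s)^2]$. Also $\mu_{\delta_0}=\delta_1$ and $\mu_{\delta_\infty}=\delta_0$.

Fix $\kappa\ge1$ and define $T(s):=\mu_{\delta_s}([\kappa,\infty))$. The equation $H_{\delta_s}(w)=\kappa$ reads
\[
w^2-(s+\kappa-1)w+\kappa s=0 .
\]
It has a root $w\in\Cp$ exactly when
\begin{equation}\label{range}
(\sqrt\kappa-1)^2<s<(\sqrt\kappa+1)^2 .
\end{equation}
In that case, evaluating the quadratic at $0$ and at $s$ gives $|w|^2=\kappa s$ and $|w-s|^2=s$. The number $\varphi:=\chi(s)$ is the angle at $w$ of the triangle with vertices $0,s,w$. The law of cosines and the area formula yield
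\[
s=1+\kappa-2\sqrt\kappa\cos\varphi,\qquad y=\sqrt\kappa\sin\varphi,\qquad u=\frac{s+\kappa-1}2=\kappa-\sqrt\kappa\cos\varphi .
\]
Thus $\varphi$ increases from $0$ to $\pi$ as $s$ runs through (\ref{range}). By Lemma \ref{L1}(iii), (\ref{kernel}) and (\ref{envelope}),
\begin{equation}\label{Ts}
\pi T(s)=\arg w+\frac{\varphi-\sqrt\kappa\sin\varphi}s,\qquad
\pi T'(s)=\frac{\sqrt\kappa\sin\varphi-\varphi}{s^2}.
\end{equation}

\subsection{Case $\kappa>1$}

No $\mu_{\delta_s}$ has an atom at $\kappa$, so $T$ is continuous on $[0,\infty]$. It equals $0$ to the left of the interval (\ref{range}) and $1/s$ to the right. By (\ref{Ts}), its only maximum point is given by $\varphi=\varphi_\kappa$, that is, $s=1/\alpha_\kappa$. At this point
\[
T(s)=\frac{\arg w}\pi=\frac12-\frac1\pi\arctan\frac uy=1-h(\kappa).
\]
Proposition \ref{P1}(i) now gives
\begin{equation}\label{markov}
\mu_\nu((-\infty,\kappa))\ge h(\kappa),\qquad\nu\in\PP_1,\quad\kappa>1 .
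\end{equation}
Hence the infimum in Theorem \ref{T1} is $h(\kappa)$, and $Y_{\alpha_\kappa}$ attains it.

\subsection{Case $\kappa\le1$}

If $\kappa<1$, then $P\{Y_\alpha\le\kappa\alpha\}=0$ for large $\alpha$, so the infimum is $0$.

For $\kappa\ge1$, the function $h$ has the parametrization
\begin{equation}\label{param}
\kappa=\frac{\varphi^2}{\sin^2\varphi},\qquad h=\frac12+\frac1\pi\arctan q(\varphi),\qquad q(\varphi):=\frac{\varphi-\sin\varphi\cos\varphi}{\sin^2\varphi},
\end{equation}
where $0\le\varphi<\pi$ and $q(0)=0$. In particular, $h(\kappa)\to\frac12$ as $\kappa\downarrow1$. By (\ref{markov}), $\mu_\nu((-\infty,1])\ge\frac12$ for all $\nu\in\PP_1$. The infimum for $\kappa=1$ is at most the infimum for any $\kappa>1$, so it equals $\frac12$.

\subsection{Cases of equality}

Suppose that $\kappa\ge1$ and $P\{X\le\kappa\}=h(\kappa)$. In (\ref{param}), $\kappa$ is a smooth increasing function of $\varphi$, and
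\[
q'(\varphi)=\frac{2(\sin\varphi-\varphi\cos\varphi)}{\sin^3\varphi}>0,\qquad q'(0)=\frac23 .
\]
Hence there is $c>0$ such that, for small $\varepsilon>0$,
\[
P\{\kappa<X\le\kappa+\varepsilon\}\ge h(\kappa+\varepsilon)-h(\kappa)\ge c\varepsilon .
\]
For $w:=F_\nu(\kappa+i\varepsilon)$, this gives $y/|w|^2=-\im G_{\mu_\nu}(\kappa+i\varepsilon)\ge c/2$. So $w$ stays in a disc tangent to $\R$ at $0$, and it has a limit point $w_0\in\Cp\cup\{0\}$ as $\varepsilon\downarrow0$.

The imaginary part of (\ref{LK}) gives $\int s|w-s|^{-2}\nu(ds)\le1$. The real part then gives
\[
\kappa=u+1+\int\frac{s(u-s)}{|w-s|^2}\,\nu(ds)\le1+2|u|-\int\frac{s^2}{|w-s|^2}\,\nu(ds).
\]
If $w_0=0$, Fatou's lemma yields $\kappa\le1-\nu((0,\infty))$. Then $\nu=\delta_0$ and $X=1$ almost surely, which contradicts $h(\kappa)<1$.

Therefore $w_0\in\Cp$, and $\kappa$ is a bulk point. By Proposition \ref{P1}(ii), $\nu=\delta_s$ with $s$ in (\ref{range}), and maximality forces $T'(s)=0$. If $\kappa>1$, this means $s=1/\alpha_\kappa$. If $\kappa=1$, it is impossible by (\ref{Ts}), since $\sin\varphi<\varphi$. This proves Theorem \ref{T1}.

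\begin{rem}
The phase transition at $\kappa=1$ found in \cite{SHS} thus occurs for the whole free regular class, and (\ref{param}) describes it exactly. As $\kappa\downarrow1$,
\[
h(\kappa)-\frac12\sim\frac2\pi\sqrt{\frac{\kappa-1}3},\qquad\alpha_\kappa\sim\frac1{3(\kappa-1)}.
\]
The table compares rounded values with those computed in \cite{SHS} for the Gamma family.
\[
\begin{array}{c|cccc}
\kappa&1.1&1.5&2&4\\\hline
h(\kappa)&0.612&0.725&0.786&0.877\\
\text{Gamma minimum}&0.640&0.775&0.841&0.926\\\hline
\alpha_\kappa&3.42&0.743&0.401&0.159\\
\text{minimizing Gamma shape}&3.47&0.758&0.396&0.139
\end{array}
\]
\end{rem}

\section{Variation comparison with the semicircle distribution}

In this section $j=2$. We may assume that $E[X]=0$ and $\Var(X)=1$, so $X$ has distribution $\mu_\nu$ with $\nu(\R)=1$. Since $-X$ is also freely infinitely divisible, it suffices to treat the upper tail.

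The measure $\mu_{\delta_0}$ is the distribution of $S$, and $\mu_{\delta_\infty}=\delta_0$. For real $s\ne0$, $\mu_{\delta_s}$ is the distribution of $s(Y_\alpha-\alpha)$ with $\alpha=s^{-2}$. Its continuous part has support $[s-2,s+2]$. If $|s|>1$, it also has an atom of mass $1-s^{-2}$ at $-1/s$.

For $\kappa>0$, define $T_\kappa(s):=\mu_{\delta_s}([\kappa,\infty))$. Suppose that $|\kappa-s|<2$, and write $\kappa=s+2\cos\psi$ with $0<\psi<\pi$. Then $w=s+e^{i\psi}$ solves $H_{\delta_s}(w)=\kappa$, and
\[
|w-s|=1,\qquad|w|^2=1+\kappa s,\qquad4y^2=4-(\kappa-s)^2 .
\]
Set $\varphi:=\psi-\arg w$. For $s\ne0$, Lemma \ref{L1}(iii), (\ref{kernel}) and (\ref{envelope}) give
\begin{equation}\label{Tk}
\pi T_\kappa(s)=\arg w+\frac{\varphi-sy}{s^2},\qquad\pi T_\kappa'(s)=\frac{V(s)}{s^3},
\end{equation}
where
\[
V(s):=sy\left(1+\frac1{1+\kappa s}\right)-2\varphi .
\]
If $\kappa<2$, then $s=0$ is in this range and $V(0)=0$. We have
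\[
\frac{dy}{ds}=\frac{\kappa-s}{4y},\qquad\frac{d\psi}{ds}=\frac1{2y},\qquad\frac{d\arg w}{ds}=\frac{\kappa\cos\psi-1}{2y(1+\kappa s)},\qquad\frac{d\varphi}{ds}=\frac{4-\kappa^2+3\kappa s}{4y(1+\kappa s)}.
\]
With $p:=\kappa s$, it follows that
\[
4y(1+p)^2V'(s)=(4y^2+p-s^2)(1+p)(2+p)-4y^2p-2(4-\kappa^2+3p)(1+p).
\]
Substituting $4y^2=4-\kappa^2+2p-s^2$, we obtain
\begin{equation}\label{Vp}
V'(s)=\frac{s^2Q(p)}{4y(1+p)^2},\qquad Q(p):=-2p^2+(3\kappa^2-5)p-(\kappa^2-1)(\kappa^2-4).
\end{equation}

\subsection{Proof of inequality (\ref{one})}

Let $\kappa=1$. Then (\ref{Vp}) becomes
\[
V'(s)=-\frac{s^3}{2y(1+s)},\qquad-1<s<3 .
\]
So $V(s)<0$ for $s\ne0$. By (\ref{Tk}), $T_1$ is strictly increasing on $(-1,0)$ and strictly decreasing on $(0,3)$. It equals $0$ for $s\le-1$ and $s^{-2}$ for $s\ge3$. It is continuous on $K_2$, because no $\mu_{\delta_s}$ has an atom at $1$. Hence $s=0$ is its only maximum point. By Proposition \ref{P1}(i),
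\begin{equation}\label{cheb}
\mu_\nu([1,\infty))\le P\{S\ge1\}=\frac13-\frac{\sqrt3}{4\pi},\qquad\nu\in\PP_2 .
\end{equation}
This proves (\ref{one}), and (\ref{two}) follows.

\subsection{Cases of equality}

Suppose that $P\{X\ge1\}=P\{S\ge1\}$. It suffices to show that $1$ is a bulk point. Indeed, there is then no atom at $1$, so $\nu$ maximizes the open tail. Proposition \ref{P1}(ii) gives $\nu=\delta_s$, and Section 4.1 gives $s=0$.

Let $w:=F_\nu(1+i\varepsilon)$. The imaginary part of (\ref{LK}) gives $\int|w-s|^{-2}\nu(ds)\le1$. Since $\int(w-s)^{-1}\nu(ds)=1+i\varepsilon-w$, we get
\[
|1+i\varepsilon-w|\le1,\qquad\int\Big|1-\frac1{w-s}\Big|^2\nu(ds)\le2u .
\]
Thus $w$ converges along some sequence $\varepsilon\downarrow0$. If $1$ is not a bulk point, the limit is a real number $u_0\ge0$. By Fatou's lemma, $\nu(\{u_0\})=0$ and
\begin{equation}\label{fatou}
\int\Big(1+\frac1{s-u_0}\Big)^2\nu(ds)\le2u_0 .
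\end{equation}
If $u_0=0$, then $\nu=\delta_{-1}$ and $P\{X\ge1\}=0$, a contradiction.

Let $u_0>0$. Then $G_{\mu_\nu}(1+i\varepsilon)$ is bounded along the sequence, so there is no atom at $1$. The functions $k_w$ are uniformly bounded along the sequence: use the power series of $\Lambda_2$ for $|s|\le u_0/2$, and $|k_w(s)|\le\pi s^{-2}+|sw|^{-1}$ otherwise. For $s\neq u_0$, they converge to $\pi s^{-2}$ if $s>u_0$ and to $0$ if $s<u_0$. Passing to the limit in Lemma \ref{L1}(ii), we find
\[
P\{X\ge1\}=\int_{s>u_0}s^{-2}\,\nu(ds).
\]
For $s>u_0$,
\[
s\Big(1+\frac1{s-u_0}\Big)=1+u_0+(s-u_0)+\frac{u_0}{s-u_0}\ge4\sqrt{u_0}.
\]
Together with (\ref{fatou}), this gives $P\{X\ge1\}\le2u_0/(16u_0)=\frac18<P\{S\ge1\}$, again a contradiction. Since equality in (\ref{two}) forces equality in (\ref{one}), Theorem \ref{T2} is proved.

\begin{rem}
With $s=\alpha^{-1/2}$, we have $P\{|Y_\alpha-\alpha|\le\sqrt\alpha\}=1-T_1(s)-T_1(-s)$. By Section 4.1, this is strictly decreasing in $\alpha\in(0,\infty)$. For the Gamma distribution, \cite{SHS} proves the decrease from shape $\alpha$ to shape $\alpha+1$.
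\end{rem}

\subsection{Other thresholds}

\begin{pro}\label{other}
For $\kappa>0$, let $M(\kappa)$ be the supremum of $P\{X\ge\kappa\}$ over freely infinitely divisible $X$ with mean $0$ and variance $1$. Then $M(\kappa)=\max_{s\in\R}T_\kappa(s)$. Moreover,

\noindent{\rm(i)} $M(\kappa)=P\{S\ge\kappa\}$ if and only if $\kappa=1$;

\noindent{\rm(ii)} $M(\kappa)=1-\kappa^2$ if $\kappa^2\le4\sqrt2-5$.
\end{pro}

\noindent{\bf Proof.}\ \ The first assertion follows from Proposition \ref{P1}(i) and $T_\kappa(\infty)=0$.

(i) Let $\kappa<2$. Since $\Lambda_2(w,s)=-\frac1{2w^2}-\frac s{3w^3}+O(s^2)$, formula (\ref{envelope}) gives $\pi T_\kappa'(0)=\frac13\sin3\psi$, where $\kappa=2\cos\psi$ and $0<\psi<\frac\pi2$. This vanishes only for $\kappa=1$, which is the case of Theorem \ref{T2}. If $\kappa\ge2$, then $T_\kappa(0)=0<T_\kappa(\kappa+2)$.

(ii) The discriminant of $Q$ is $\kappa^4+10\kappa^2-7\le0$, so $V'\le0$. Since $V(0)=0$, (\ref{Tk}) shows that $T_\kappa$ is nonincreasing on $(\kappa-2,\kappa+2)$. Further, $T_\kappa(s)$ equals $0$ for $s<-1/\kappa$, equals $1-s^{-2}$ for $-1/\kappa\le s\le\kappa-2$, and equals $s^{-2}$ for $s\ge\kappa+2$. It is continuous on $[-1/\kappa,\infty)$. Hence its maximum is $T_\kappa(-1/\kappa)=1-\kappa^2$.\hfill$\Box$

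\begin{rem}
Since $4\sqrt2-5>\frac12$, part (ii) shows that every median of a freely infinitely divisible $X$ with finite variance is within $\sqrt{\Var(X)/2}$ of $E[X]$. The median $0$ of $Y_{1/2}$ attains this bound.
\end{rem}

\section{Tomaszewski's inequality for free signs}

We now prove Theorem \ref{T4}. The case $n=1$ is trivial, so let $n\ge2$. The distribution $\mu$ of $X$ is symmetric, and we must show that $\mu((1,\infty))\le\frac14$.

We use two known facts. First, the free convolution of two nondegenerate distributions has no singular continuous part \cite{Be}, and it has an atom only if the two distributions have atoms whose masses add up to more than $1$ \cite{BV98}. By induction, $\mu$ is absolutely continuous. Second, by subordination \cite{BB,CG}, there are analytic maps $\omega_\ell:\Cp\to\Cp$ with $\omega_\ell(z)/z\to1$ as $z\to i\infty$ such that $w=F_\mu(z)$ satisfies
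\begin{equation}\label{sub}
w=\omega_\ell-\frac{a_\ell^2}{\omega_\ell}\quad(1\le\ell\le n),\qquad z=w+\sum_\ell(\omega_\ell-w).
\end{equation}
It follows that
\begin{equation}\label{pot}
\int\log(z-x)\,\mu(dx)=\frac12\sum_\ell(\log\omega_\ell+\log w)-(n-1)\log w .
\end{equation}
Indeed, $\omega_\ell w=\omega_\ell^2-a_\ell^2$, so the right side has derivative $(\sum_\ell\omega_\ell'-(n-1)w')/w=1/w$, as does the left side. Their difference tends to $0$ as $z\to i\infty$.

As $\mu$ is absolutely continuous, $F_\mu(x+i\varepsilon)$ has a limit $w\in\Cp$ for $\mu$-almost every $x$. It suffices to prove $\mu((x,\infty))\le\frac14$ for all such $x>1$. For if $\mu((1,\infty))>\frac14$, the set of $x>1$ with $\mu((x,\infty))>\frac14$ has positive $\mu$-measure.

Fix such an $x$. Along a sequence $\varepsilon\downarrow0$, each $\omega_\ell(x+i\varepsilon)$ converges to a root $\omega_\ell$ of $\omega^2-w\omega-a_\ell^2$. This root is not real, so it lies in $\Cp$, and (\ref{sub}) holds with $z=x$. Write
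\[
w=y(c+i),\qquad\omega_\ell=y_\ell(c_\ell+i),\qquad b_\ell:=\frac{a_\ell^2}{a_\ell^2+|\omega_\ell|^2}\in(0,1),\qquad\rho:=\frac xy>0 .
\]
The first equation in (\ref{sub}) gives
\begin{equation}\label{s1}
y_\ell=(1-b_\ell)y,\qquad c=(1-2b_\ell)c_\ell,\qquad a_\ell^2=y^2b_\ell(1-b_\ell)(1+c_\ell^2).
\end{equation}
Hence $\omega_\ell-w=yb_\ell(c_\ell-i)$, and the second equation gives
\begin{equation}\label{s2}
\sum_\ell b_\ell=1,\qquad\rho=c+\sum_\ell b_\ell c_\ell=2\sum_\ell b_\ell(1-b_\ell)c_\ell .
\end{equation}
Since $\sum_\ell a_\ell^2=1<x^2$, we obtain
\[
\sum_\ell b_\ell(1-b_\ell)(1+c_\ell^2-2\rho c_\ell)=\frac{1-x^2}{y^2}<0 .
\]
Some term is negative, say the first. Then $c_1>0$ and
\begin{equation}\label{s3}
c_1D>1,\qquad\text{where}\quad D:=2\rho-c_1=c+\sum_{\ell\ge2}(c_\ell-c).
\end{equation}
The last equality uses $c_\ell-c=2b_\ell c_\ell$.

We claim that $c_\ell\ge c\ge0$ for all $\ell$. If $c<0$, then $b_1>\frac12$ by (\ref{s1}). So $b_\ell<\frac12$ and $c_\ell<c$ for $\ell\ge2$. This makes $D<0$, contrary to (\ref{s3}). Thus $c\ge0$, and it remains to exclude a negative $c_\ell$, say $c_2<0$.

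If $c=0$, then $b_1=b_2=\frac12$, so $n=2$ and $D=c_2<0$, which is impossible. If $c>0$, then $b_2>\frac12$. For $\ell\ne2$ we have $1-2b_\ell\ge2b_2-1$, and hence $c_\ell\le-c_2$. By (\ref{s2}),
\[
\rho\le(1-2b_2)c_2+b_2c_2-(1-b_2)c_2=0,
\]
which is also impossible. The claim follows.

Since $c\ge0$, the function $f(r):=\arctan(c+r)-\arctan c$ is concave on $[0,\infty)$ and vanishes at $0$, so it is subadditive. Taking imaginary parts in (\ref{pot}) and passing to the limit, we get
\begin{align*}
2\pi\mu((x,\infty))&=\pi-\arctan c_1-\arctan c-\sum_{\ell\ge2}f(c_\ell-c)\\
&\le\pi-\arctan c_1-\arctan D<\frac\pi2,
\end{align*}
where the last step uses (\ref{s3}). This proves the inequality.

For $n=2$, realize $\mu$ as the spectral distribution of $a_1x_1+a_2x_2$, where $x_1,x_2$ are free self-adjoint unitaries of trace zero. Then
\[
(a_1x_1+a_2x_2)^2-1=a_1a_2(x_1x_2+x_2x_1).
\]
Replacing $x_1$ by $-x_1$ shows that this element has a symmetric distribution. Since $\mu$ has no atoms, $P\{|X|\le1\}=\frac12$. Theorem \ref{T4} is proved.

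\section{Proofs of the reduction and of Theorem \ref{T3}}

\subsection{Proof of Lemma \ref{L1}}

(i) The solutions are the fixed points of $w\mapsto z-\int e_j(w,s)\nu(ds)$. This analytic map sends $\Cp$ into $\{\im w\ge\im z\}$, so it is not the identity. By the Schwarz lemma, it has at most one fixed point.

Let $\nu_n\to\nu$. The measures $\mu_{\nu_n}$ are tight by Markov's or Chebyshev's inequality. Also $H_{\nu_n}\to H_\nu$ locally uniformly, because $e_j$ is continuous on $\Cp\times K_j$. Any limit point $\mu$ therefore satisfies $H_\nu(F_\mu(z))=z$, and so $\mu=\mu_\nu$.

(ii) By (\ref{LK}) and (\ref{stat}), the function $\Psi_\nu(z,F_\nu(z))$ has derivative $1/F_\nu(z)$. So does $\int\log(z-x)\mu_\nu(dx)$. As $z\to i\infty$, we have $F_\nu(z)/z\to1$, and $\Lambda_j(F_\nu(z),s)=O(|z|^{-j})$ uniformly in $s$. Hence both functions are $\log z+o(1)$, and they coincide. Now take imaginary parts.

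(iii) If $H_\nu'(w)=0$, then points of $\Cp$ close to $x$ have at least two preimages close to $w$, contrary to (i). So $H_\nu$ is locally invertible at $w$, and by (i) its local inverse agrees with $F_\nu$ on $\Cp$. Thus $F_\nu(x+i\varepsilon)\to w\ne0$, which excludes an atom at $x$. The formula follows from (ii) by bounded convergence.\hfill$\Box$

\subsection{Proof of Proposition \ref{P1}}

\noindent{\bf Step 1:} for each $w\in\Cp$, the function $k_w$ has exactly one maximum point on $K_j$.

This function is continuous on $K_j$, is real analytic on $\R$, and vanishes at $\infty$. By (\ref{kernel}), it is positive on $[0,\infty)$ if $j=1$, and for all sufficiently negative $s$ if $j=2$. So its maximum $L$ is positive and is attained only at finite points.

Define $B(s):=s^j(k_w(s)-L)$ for $s\in\R$. Suppose that there are two maximum points. Each is at least a double zero of $k_w-L$, except that the endpoint $0$ may be a simple zero when $j=1$. Counting multiplicities, $B$ has at least $4$ real zeros if $j=1$, and at least $6$ if $j=2$. By Rolle's theorem, $B'$ has at least $3$ or $5$, respectively. But
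\[
|w-s|^2B'(s)=\begin{cases}y-L|w-s|^2,&j=1,\\ y-(\chi'(0)+2Ls)|w-s|^2,&j=2,\end{cases}
\]
is a polynomial in $s$ of degree $j+1$. This is a contradiction.

\medskip
\noindent{\bf Step 2:} maximizers are point masses.

We consider two situations at once. Either $z\in\Cp$ and $\nu$ maximizes $A_\nu(z)$ over $\PP_j$, or $z=x$ and $\nu$ is as in part (ii). In both, there is $w\in\Cp$ with $H_\nu(w)=z$ and $H_\nu'(w)\ne0$, by (\ref{LK}) or by Lemma \ref{L1}(iii).

For $s\in K_j$, let $\nu_r:=(1-r)\nu+r\delta_s$. For small $r\ge0$, the implicit function theorem gives a smooth solution $w_r\in\Cp$ of $H_{\nu_r}(w_r)=z$ with $w_0=w$. By Lemma \ref{L1}, $\im\Psi_{\nu_r}(z,w_r)$ equals $A_{\nu_r}(z)$ in the first situation and $\pi\mu_{\nu_r}((x,\infty))$ in the second. By maximality and (\ref{stat}),
\[
0\ge\frac d{dr}\im\Psi_{\nu_r}(z,w_r)\Big|_{r=0}=k_w(s)-\int k_w\,d\nu .
\]
Since $s$ is arbitrary, $\nu$ is concentrated on the maximum points of $k_w$. By Step 1, it is a point mass. In particular, (ii) holds.

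\medskip
\noindent{\bf Step 3:} proof of (i).

Let $z_n:=x-n^{-1}+in^{-2}$. By compactness and Lemma \ref{L1}(i), the function $\nu\mapsto A_\nu(z_n)$ attains its maximum. By Step 2, it does so at some $\delta_{s_n}$. Pass to a subsequence with $s_n\to s\in K_j$.

Fix $\varepsilon>0$. We have $\arg(z_n-x')\ge\pi-n^{-1}$ for $x'\ge x$, and $\arg(z_n-x')\to0$ uniformly for $x'<x-\varepsilon$. Hence, for every $\nu\in\PP_j$,
\[
(\pi-n^{-1})\,\mu_\nu([x,\infty))\le A_\nu(z_n)\le A_{\delta_{s_n}}(z_n)\le\pi\mu_{\delta_{s_n}}([x-\varepsilon,\infty))+o(1).
\]
Weak convergence gives $\mu_\nu([x,\infty))\le\mu_{\delta_s}([x-\varepsilon,\infty))$. Let $\varepsilon\downarrow0$.\hfill$\Box$

\subsection{Proof of Theorem \ref{T3}}

We need a version of the Marchenko--Pastur theorem \cite{MP} with unrestricted weights. The proof follows the resolvent method of \cite{SiB}.

\begin{lem}\label{L2}
Fix $j\in\{1,2\}$. Along a sequence $N\to\infty$, let the weights satisfy $\sum_\ell t_\ell^j=N$, with $t_\ell\ge0$ if $j=1$. Suppose that $\nu_N:=N^{-1}\sum_\ell t_\ell^j\delta_{t_\ell}$ converges to $\nu$ in $\PP_j$. Set $m:=0$ if $j=1$, and $m:=N^{-1}\sum_\ell t_\ell$ if $j=2$. Then $\xi_{N,t}-m$ converges in distribution to $\mu_\nu$.
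\end{lem}

\noindent{\bf Proof.}\ \ Since $E|v_\ell|^4=1+2/N$,
\begin{equation}\label{moments}
E[\xi_{N,t}]=\frac1N\sum_\ell t_\ell,\qquad\Var(\xi_{N,t})=\frac{N+1}{N^2}\sum_\ell t_\ell^2 .
\end{equation}
So the variables $\xi_{N,t}-m$ are tight. Fix $z\in\Cp$ and $\eta:=\im z$. Define
\begin{gather*}
R:=(z+m-W)^{-1},\qquad R_\ell:=(z+m-W+t_\ell v_\ell v_\ell^T)^{-1},\\
r_\ell:=v_\ell^TRv_\ell,\qquad q_\ell:=v_\ell^TR_\ell v_\ell,\qquad g:=N^{-1}E[\tr R].
\end{gather*}
Here $g$ is the Cauchy transform of the distribution of $\xi_{N,t}-m$. By tightness, $w:=1/g$ stays in a compact subset of $\Cp$. Below, $C$ denotes constants independent of $N$ and $\ell$.

We have $|r_\ell|,|q_\ell|\le|v_\ell|^2/\eta$. The resolvent identity and the rank-one bound \cite[Lemma 2.6]{SiB} give
\[
r_\ell=q_\ell(1+t_\ell r_\ell),\qquad|\tr R-\tr R_\ell|\le\min\{\eta^{-1},\,|t_\ell||v_\ell|^2\eta^{-2}\}.
\]
By the Efron--Stein inequality,
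\[
E|N^{-1}\tr R-g|^2\le CN^{-2}\sum_\ell\min\{1,t_\ell^2\}\le C/N .
\]
Given $R_\ell$, the variable $q_\ell$ has mean $N^{-1}\tr R_\ell$ and variance at most $2/(N\eta^2)$. Therefore
\begin{equation}\label{q}
E|q_\ell-g|^2\le C/N,\qquad|E[q_\ell]-g|\le C|t_\ell|/N .
\end{equation}
Moreover,
\[
\Big|r_\ell-\frac1{w-t_\ell}\Big|=\frac{|1+t_\ell r_\ell|\,|wq_\ell-1|}{|w-t_\ell|}\le C(1+|v_\ell|^2)\,|q_\ell-g| .
\]
By (\ref{q}) and the Cauchy--Schwarz inequality, uniformly in $\ell$,
\begin{equation}\label{r}
E[r_\ell]=\frac1{w-t_\ell}+O(N^{-1/2}),\qquad E[q_\ell r_\ell]=\frac g{w-t_\ell}+O(N^{-1/2}).
\end{equation}

Taking the expected trace of $(z+m-W)R=I$, we get $(z+m)g-1=N^{-1}\sum_\ell t_\ell E[r_\ell]$. If $j=1$, then (\ref{r}) gives $z=H_{\nu_N}(w)+o(1)$. If $j=2$, the identity becomes
\[
zg-1=\frac1N\sum_\ell t_\ell(E[q_\ell]-g)+\frac1N\sum_\ell t_\ell^2E[q_\ell r_\ell].
\]
The first term is $O(1/N)$ by (\ref{q}), so (\ref{r}) again gives $z=H_{\nu_N}(w)+o(1)$. By Lemma \ref{L1}(i), every limit point of $w$ equals $F_\nu(z)$. Thus the Cauchy transforms converge to that of $\mu_\nu$.\hfill$\Box$

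\medskip
For each $N$, choose weights that come within $1/N$ of the first infimum in Theorem \ref{T3}, and scale them so that $\sum_\ell t_\ell^2=N$. Every subsequence has a further subsequence along which $\nu_N$ converges to some $\nu\in\PP_2$. By (\ref{moments}) and Lemma \ref{L2}, the lower limit of the probabilities along it is at least $\mu_\nu((-1,1))$. This is at least $P\{|S|\le1\}$, by (\ref{cheb}) applied to $\mu_\nu$ and its reflection. Conversely, $n=N^2$ and $t_\ell=N^{-1/2}$ give $\nu_N\to\delta_0$, and the probabilities then converge to $P\{|S|\le1\}$.

For the second infimum, the same argument with $j=1$ and (\ref{markov}) gives the lower bound $h(\kappa)$. The choice $n=\lceil\alpha_\kappa N\rceil$, $t_\ell=N/n$ attains it in the limit. This proves Theorem \ref{T3}.

\end{document}
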